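# Sharp logarithmic last-iterate rates for remote projection methods for vector equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Wang, Zhang and Huang for a strong vector equilibrium problem and a fixed point problem projects onto a most violated Minty constraint and then takes a Mann step with a $*$-nonexpansive mapping. We study how fast the residuals of its last iterate decay. Suppose that some Minty solution is a fixed point, that the Mann parameters stay in a compact subinterval of $(0,1)$, and that each selected constraint set is at least $\tau\in(0,1]$ times as far from the iterate as any other. We prove that the Minty residual and the fixed point residual of the $N$th iterate are $O((\log N)^{-\gamma})$, where $\gamma=\frac12\log_2\frac{2}{2-\tau}$. In an infinite-dimensional Hilbert space this worst-case order is exact for every $\tau$ and every such sequence of Mann parameters, already for a compact feasible set, a scalar bifunction and a single-valued mapping. For $\tau=1$ the order is $1/\sqrt{\log N}$, although each of the two steps alone has a polynomial rate.

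**MSC:** 47J25; 47H09; 65K15; 90C33

**Keywords:** Vector equilibrium problem; Fixed point problem; Remote projection; Last iterate; Rate of asymptotic regularity

## 1 Introduction

Let $X$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, let $C$ be a closed convex pointed cone in a real Hausdorff topological vector space $Z$, and let $f:X\times X\to Z$ vanish on the diagonal. The strong vector equilibrium problem [1] and its Minty counterpart ask, respectively, for $x^*\in X$ with

$$\text{(SVEP)}\quad f(x^*,y)\in C\ \ \forall y\in X,\qquad\qquad \text{(MVEP)}\quad f(y,x^*)\in -C\ \ \forall y\in X.$$

The solution set $\mathcal S_M$ of (MVEP) is the intersection of the constraint sets

$$L_f(y)=\{x\in X: f(y,x)\in -C\},\qquad y\in X.$$

Under the usual continuity and convexity assumptions, its points also solve (SVEP).

In 2003, Iusem and Sosa [2] solved scalar equilibrium problems by projecting onto an almost most violated constraint $L_f(y^k)$. In 2009, Iiduka and Yamada [3] combined a subgradient version of this idea with a firmly nonexpansive mapping. In 2022, Wang, Zhang and Huang [4] treated (SVEP) together with the fixed point problem of a $*$-nonexpansive multivalued mapping $S$, using the iteration

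$$u^k=P_{L_f(y^k)}(x^k),\qquad x^{k+1}=\mu_kx^k+(1-\mu_k)P_{S(u^k)}(u^k).\tag{1.1}$$

They proved convergence when $X$ is compact and the sets $L_f(y^k)$ share a fixed point of $S$. Their theorem gives no rate. We ask how small the residuals

$$R_M(x)=\sup_{y\in X}\operatorname{dist}(x,L_f(y)),\qquad R_S(x)=\operatorname{dist}(x,S(x))$$

must be at $x=x^N$.

If $f=0$, then (1.1) is the Krasnosel'skii–Mann iteration, whose residual is $O(N^{-1/2})$ even in normed spaces [5, 6]. Rates for inexact versions are known when the errors decay fast enough [7], but the projection steps in (1.1) are only known to be square summable. Recent last-iterate bounds cover randomly selected projections [8] and random perturbations [9]. Convergence under remotest and almost remotest selection is studied in [10–12]. The closest quantitative work is that of Pischke and Kohlenbach [13] on the method of [3]. They obtain rates of metastability for the residuals, and rates of convergence under an additional regularity assumption in the sense of [14]. We know of no regularity-free bound on the last iterate for remotest projections combined with a general nonexpansive mapping.

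We determine the worst-case order under the condition

$$\|x^k-u^k\|\ge\tau R_M(x^k)\quad\text{for all }k,\tag{1.2}$$

where $\tau\in(0,1]$ is fixed. This is the selection rule of weak greedy algorithms [15] and remote projections [11]. Put

$$q=1-\frac\tau2,\qquad \gamma=\frac12\log_2\frac1q .$$

If (1.2) holds, $\mu_k\in[a,b]\subset(0,1)$ and $x^*\in\mathcal S_M\cap\operatorname{Fix}(S)$, then Theorem 3.1 gives

$$R_M(x^N)+R_S(x^N)\le K(a,b,\tau)\,\frac{\|x^0-x^*\|}{(\log N)^{\gamma}},\qquad N\ge2.$$

Theorem 3.2 shows that this order is attained by both residuals on compact subsets of $\ell^2$, under all the assumptions of [4] and for any prescribed Mann parameters. So even exact remotest projections, onto sets that all contain a fixed point of $S$, can slow the Mann iteration from $N^{-1/2}$ to $(\log N)^{-1/2}$.

Both results come from one scaling law. The part of the Fejér decrease that occurs within $h$ steps of the index $N$ is at most about $q$ times the part that occurs within about $h^2$ steps, and this can be nearly an equality at all scales at once. One can square about $\log_2\log N$ times before reaching $N$, which gives the exponent.

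Several tools are borrowed. Comparing an iterate with earlier iterates is standard in last-iterate analysis [16], and differential inequalities in two time variables are classical for accretive evolutions [17]. Genel and Lindenstrauss [18] built a nonexpansive mapping by prescribing an orbit and extending it. Bauschke and Tung [19] did so along the Gaussian curve that we use. The scaling law, and the construction that passes amplitude between many such curves, appear to be new.

Section 2 collects the tools. Section 3 recalls the algorithm and proves the upper bound and then the lower bound. Section 4 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_A$ for the metric projection onto a nonempty closed convex set $A$. The following facts are standard.

**Lemma 2.1** *For $x,x'\in\mathcal H$, $y\in A$ and $t\in[0,1]$,*

(i) $\langle x-P_Ax,\,y-P_Ax\rangle\le0$ *and* $\|P_Ax-y\|^2\le\|x-y\|^2-\|x-P_Ax\|^2$;

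(ii) $\|(1-t)x+tx'\|^2=(1-t)\|x\|^2+t\|x'\|^2-t(1-t)\|x-x'\|^2$.

**Definition 2.1** (see [4]) A mapping $S$ from $X$ to the nonempty compact convex subsets of $X$ is *$*$-nonexpansive* if $T:x\mapsto P_{S(x)}(x)$ is nonexpansive.

In that case $R_S(x)=\|x-Tx\|$ and $\operatorname{Fix}(S)=\operatorname{Fix}(T)$. Single-valued nonexpansive mappings are $*$-nonexpansive.

**Theorem 2.1** (Kirszbraun–Valentine [20]) *A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

We also use Mazur's theorem that the closed convex hull of a relatively compact subset of a Banach space is compact.

**Lemma 2.2** (cf. [19]) *There is a smooth curve $\xi:\mathbb R\to L^2(\mathbb R)$ such that $\langle\xi(s),\xi(r)\rangle=\exp(-(s-r)^2/2)$, the norms $\|\xi'\|$ and $\|\xi''\|$ are constant, and $\xi(s)\rightharpoonup0$ as $s\to\infty$.*

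*Proof* Take the translates $\xi(s)=(2/\pi)^{1/4}\exp(-(\cdot-s)^2)$. □

## 3 Main results

The setting of [4] is a nonempty compact convex set $X$, a bifunction with $f(x,x)=0$, and the following assumptions.

(A1) $S$ is $*$-nonexpansive.

(A2) $f$ is $C$-continuous: for each $w_0\in X\times X$ and each neighborhood $V$ of $0$ in $Z$, we have $f(w)-f(w_0)\in(V+C)\cap(V-C)$ for all $w$ near $w_0$.

(A3) $f$ is convex in its second variable for the order induced by $C$.

(A4) For $y,x_1,x_2\in X$ there is $x\in X$ with $\|x\|\le\max_i\|x_i\|$ and $f(x,y)-f(x_i,y)\in C$ for $i=1,2$.

Each $L_f(y)$ is then closed and convex and contains $y$. If $Z=\mathbb R$ and $C=\mathbb R_+$, then (A4) is automatic.

**Algorithm 3.1** ([4])

**Step 0.** Fix $x^0\in X$, $e\in C$, numbers $\lambda_k\ge0$ tending to $0$, and $\mu_k\in[a,b]\subset(0,1)$. Put $k=0$.

**Step 1.** Put $X^k=\{x\in X:\|x\|\le1+\max_{j\le k}\|x^j\|\}$.

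**Step 2.** Select $y^k\in X^k$ with $f(y^k,x^k)+\lambda_ke-f(y,x^k)\in C$ for all $y\in X^k$.

**Step 3.** Put $u^k=P_{L_f(y^k)}(x^k)$.

**Step 4.** Put $v^k=Tu^k$ and $x^{k+1}=\mu_kx^k+(1-\mu_k)v^k$. Increase $k$ by one and go to Step 1.

Let $L_\infty=\bigcap_{k\ge0}L_f(y^k)$, so that $\mathcal S_M\subseteq L_\infty$. We call a run *$\tau$-remote* if it satisfies (1.2).

**Remark 3.1** (i) Step 2 gives a remote run when the values of $f$ are comparable to distances. Suppose that $X^0=X$, and that a linear functional $\varphi$, nonnegative on $C$, satisfies

$$c_1\operatorname{dist}(x,L_f(y))\le\max\{\varphi(f(y,x)),0\}\le c_2\operatorname{dist}(x,L_f(y))\qquad(x,y\in X)$$

with $0<c_1\le c_2$. If $\lambda_k\varphi(e)\le c_3\|x^k-u^k\|$ with $c_3\ge0$, then applying $\varphi$ to Step 2 gives (1.2) with $\tau=c_1/(c_2+c_3)$.

(ii) For any $f$ as above and any $\tau<1$, one can instead select $y^k\in X$ directly by (1.2). Our upper bounds cover this variant too. Their proofs use only (A1), Steps 3 and 4, condition (1.2), and the closedness and convexity of the sets $L_f(y)$. They need neither compactness nor (A4).

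Until the end of the proof of Theorem 3.1, fix a $\tau$-remote run and a point $x^*\in L_\infty\cap\operatorname{Fix}(S)$. The letter $K$ denotes constants that depend only on $a,b,\tau$ and may change from line to line. Put

$$t_k=1-\mu_k,\quad p^k=x^k-u^k,\quad d_k=\|p^k\|,\quad z^k=x^k-v^k,\quad D_k=d_k^2+\mu_k\|z^k\|^2 .$$

Since $\|x^k-Tx^k\|\le\|z^k\|+d_k$, we have

$$R_M(x^k)+R_S(x^k)\le K\sqrt{D_k}.\tag{3.1}$$

**Lemma 3.1** *For all $j,k\ge0$,*

(i) $t_kD_k\le\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2$;

(ii) $\langle p^k,x^k-x^j\rangle\ge d_k^2-d_kd_j/\tau$;

(iii) $2\langle z^k-z^j,x^k-x^j\rangle-\|z^k-z^j\|^2\ge d_k^2+d_j^2-\frac4\tau d_kd_j+2\langle p^k,p^j\rangle$.

*Proof* (i) Combine Lemma 2.1(ii) with $\|v^k-x^*\|^2\le\|u^k-x^*\|^2\le\|x^k-x^*\|^2-d_k^2$.

(ii) Let $w=P_{L_f(y^k)}(x^j)$. Then $\langle p^k,w-u^k\rangle\le0$, and $\|x^j-w\|\le d_j/\tau$ by (1.2). Hence $\langle p^k,x^j-u^k\rangle\le d_kd_j/\tau$, which is (ii).

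(iii) Expanding $\|v^k-v^j\|^2\le\|u^k-u^j\|^2$ shows that the left side is at least $2\langle p^k-p^j,x^k-x^j\rangle-\|p^k-p^j\|^2$. Now apply (ii) to the pairs $(k,j)$ and $(j,k)$. □

For comparison, we first record that the best iterate, and each half of the method alone, have polynomial rates. The arguments are standard, the third being that of [16], and we do not optimize the exponent in (iii).

**Proposition 3.1** *Let $N\ge1$ and $\Delta=\|x^0-x^*\|$.*

(i) $\min_{k\le N}(R_M(x^k)+R_S(x^k))\le K\Delta N^{-1/2}$.

(ii) *If $f=0$, then $R_S(x^N)\le K\Delta N^{-1/2}$.*

(iii) *If $S$ is the identity, then $R_M(x^N)\le K\Delta N^{-(1-b)\tau^2/8}$.*

*Proof* Part (i) follows from (3.1) and Lemma 3.1(i). If $f=0$, then $R_S(x^k)=\|z^k\|$ and $\|z^{k+1}\|\le\|x^{k+1}-v^k\|+\|x^k-x^{k+1}\|=\|z^k\|$. So (ii) follows from (i).

In (iii) we have $x^{k+1}=x^k-t_kp^k$, and Lemma 3.1(ii) gives

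$$\|x^{k+1}-x^j\|^2\le\|x^k-x^j\|^2-t_kd_k^2+\tfrac2\tau t_kd_kd_j .$$

Let $B_j=\sum_{k=j}^Nt_kd_k^2$. Summing over $j\le k\le N$ and using the Cauchy–Schwarz inequality, we get $B_j\le4\tau^{-2}(N-j+1)d_j^2$. Thus

$$B_{j+1}\le\Big(1-\frac{(1-b)\tau^2}{4(N-j+1)}\Big)B_j .$$

Iterate this from $B_0\le\Delta^2$ to $B_N=t_Nd_N^2$. □

To treat unequal Mann parameters, we pass to continuous time. Fix $N$, and define $s_k$ by

$$s_N=0,\qquad s_{k+1}-s_k=t_k\quad(k\ge0).\tag{3.2}$$

For $s\in[s_k,s_{k+1})$, let $p(s),d(s),z(s),D(s)$ equal $p^k,d_k,z^k,D_k$, and put

$$x(s)=x^k-(s-s_k)z^k,\qquad \hat z(s)=\big(1-2(s-s_k)\big)z^k,\qquad \hat D=d^2+\langle z,\hat z\rangle .$$

Then $x(\cdot)$ is continuous and $x'=-z$ off the nodes $s_k$. Moreover,

$$\|\hat z\|^2\le\|z\|^2\le D/a,\qquad|\hat D|\le D/a,\qquad\int_{s_k}^{s_{k+1}}\hat D=\int_{s_k}^{s_{k+1}}D=t_kD_k.\tag{3.3}$$

Let $\Phi(s,r)=\|x(s)-x(r)\|^2$ and $\partial=\partial_s+\partial_r$. Since $2x^k-z^k=2x(s)-\hat z(s)$, Lemma 3.1(iii) says that, off the nodes,

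$$\partial\Phi(s,r)\le-\hat D(s)-\hat D(r)+\langle z(s),\hat z(r)\rangle+\langle z(r),\hat z(s)\rangle+\tfrac4\tau d(s)d(r)-2\langle p(s),p(r)\rangle.\tag{3.4}$$

The Cauchy–Schwarz inequality also gives

$$\Phi(s,r)\le\frac{s-r}{a}\int_r^sD\qquad(r\le s).\tag{3.5}$$

For $0<h\le-s_0$, put $E(h)=\int_{-h}^hD$.

**Lemma 3.2** *Let $\ell\ge1$ and $3\ell^2\le-s_0$. If $s,r\in[-\ell^2,\ell^2]$ and $|s-r|\le\ell$, then $\Phi(s,r)\le KE(3\ell^2)$.*

*Proof* We may assume $u=s-r\ge0$. By (3.5),

$$\int_{-2\ell^2}^{-\ell^2}\Phi(\sigma,\sigma-u)\,d\sigma\le\frac{\ell^2}{a}E(3\ell^2).$$

So $\Phi(\sigma,\sigma-u)\le E(3\ell^2)/a$ for some $\sigma\in[-2\ell^2,-\ell^2]$. By (3.3), the right side of (3.4) is at most $K(D(s)+D(r))$. Integrate this bound along the segment from $(\sigma,\sigma-u)$ to $(s,s-u)$. □

The next proposition is the scaling law.

**Proposition 3.2** *Let $n\ge2$ be an integer, $h\ge1$, and $H=3n^416^{n^3}h^2$. If $H\le-s_0$, then*

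$$E(h)\le\Big(q+\frac Kn\Big)E(H).$$

*Proof* Write $\bar E=E(H)$. We divide the proof into three steps.

(I) *Choice of a scale.* For $1\le i\le n^3$, let $\ell_i=4^in^2h$ and $M_i=\ell_i^2/n^2$. The sets $A_i=\{s:M_i/2\le|s|\le3M_i\}$ are disjoint and lie in $[-H,H]$. So one of them satisfies

$$\int_{A_i}D\le\bar E/n^3.\tag{3.6}$$

Fix this $i$ and drop the index. We have $M\ge4\ell\ge16n^2h$, $3M\le\ell^2$ and $3\ell^2\le H$.

Let $\theta$ be the continuous function that equals $1$ on $[-M,M]$, vanishes outside $[-2M,2M]$, and is affine on the two remaining intervals. Products with $\theta$ are extended by zero to $\mathbb R$. Let $\kappa_0=\ell^{-1}\mathbf 1_{[-\ell/2,\ell/2]}$ and $\kappa=\kappa_0*\kappa_0$. Then $\kappa$ is an even probability density, supported in $[-\ell,\ell]$ and bounded by $1/\ell$. Convolution with $\kappa$ is a positive semidefinite contraction $Q$ on scalar or $\mathcal H$-valued $L^2(\mathbb R)$. We denote the inner product there by $(\cdot,\cdot)$.

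Multiply (3.4) by $W(s,r)=\kappa(s-r)\theta(s)\theta(r)$ and integrate by parts. Dropping the term $-2(Q(\theta p),\theta p)\le0$, we obtain

$$2\int\hat D\,\theta\,Q\theta\le\iint\Phi\,\partial W+2\big(Q(\theta z),\theta\hat z\big)+\frac4\tau\big(Q(\theta d),\theta d\big).\tag{3.7}$$

(II) *The first two terms on the right are small.* We have $\partial W=\kappa(s-r)(\theta'(s)\theta(r)+\theta(s)\theta'(r))$. By (3.5) and (3.6),

$$\iint\Phi\,\partial W\le\frac{2\ell}{aM}\int_{M\le|s|\le2M}\Big(\int_{s-\ell}^{s+\ell}D\Big)ds\le\frac{4\ell^2}{aM}\int_AD\le\frac{K\bar E}{n}.$$

Next, $\kappa_0*(\theta z)$ vanishes for $|s|>2M+\ell/2$. For the other $s$, put $s_\pm=s\pm\ell/2$. These points lie in $[-\ell^2,\ell^2]$, and integration by parts gives

$$-\ell\,\big(\kappa_0*(\theta z)\big)(s)=\theta(s_+)\big(x(s_+)-x(s_-)\big)-\int_{s_-}^{s_+}\theta'(r)\big(x(r)-x(s_-)\big)\,dr .$$

By Lemma 3.2, the right side has norm at most $K\sqrt{\bar E}$. Hence

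$$\|Q(\theta z)\|_2^2\le\|\kappa_0*(\theta z)\|_2^2\le KM\bar E/\ell^2=K\bar E/n^2 .$$

Since $\|\theta\hat z\|_2^2\le\bar E/a$, the second term on the right of (3.7) is also at most $K\bar E/n$.

(III) *The main terms.* Let $I=\int\theta^2D$, so that $E(h)\le I\le\bar E$. Write $\theta d=d_{\rm in}+d_{\rm out}$ with $d_{\rm in}=d\,\mathbf 1_{[-h,h]}$. Then

$$(Qd_{\rm in},d_{\rm in})\le\frac1\ell\Big(\int d_{\rm in}\Big)^2\le\frac{2h\bar E}{\ell}\le\frac{\bar E}{n^2},\qquad(Qd_{\rm out},d_{\rm out})\le I-E(h).$$

The triangle inequality for the seminorm defined by $Q$ gives

$$\big(Q(\theta d),\theta d\big)\le I-E(h)+3\bar E/n .$$

The function $\theta\,Q\theta$ is $(2/M)$-Lipschitz. By (3.3), $\hat D-D$ has integral zero over each interval $[s_k,s_{k+1}]$, whose length is at most $1$. So replacing $\hat D$ by $D$ changes the left side of (3.7) by at most $K\bar E/M$. Also, $\theta\,Q\theta-\theta^2$ is bounded by $1$ in absolute value and vanishes outside $A$. Therefore the left side of (3.7) is at least $2I-K\bar E/n$.

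Altogether, $2I\le\frac4\tau(I-E(h))+K\bar E/n$. This rearranges to $E(h)\le qI+K\bar E/n$. □

We can now bound the last iterate.

**Theorem 3.1** *Consider a $\tau$-remote run of Algorithm 3.1, and let $x^*\in L_\infty\cap\operatorname{Fix}(S)$. There is a constant $K$, depending only on $a,b,\tau$, such that for all $N\ge2$,*

$$R_M(x^N)+R_S(x^N)\le\frac{K}{(\log N)^\gamma}\Big(\|x^{\lfloor N/2\rfloor}-x^*\|^2-\lim_{k\to\infty}\|x^k-x^*\|^2\Big)^{1/2}.$$

*In particular, the left side is at most $K\|x^0-x^*\|(\log N)^{-\gamma}$, and it is $o((\log N)^{-\gamma})$ along each such run.*

*Proof* Let $B=\sum_{k\ge\lfloor N/2\rfloor}t_kD_k$. By (3.1) and Lemma 3.1(i), it suffices to prove

$$t_ND_N\le KB(\log N)^{-2\gamma}.\tag{3.8}$$

Put $n_j=(j+1)^2$, $h_0=1$ and $h_j=3n_j^416^{n_j^3}h_{j-1}^2$ for $j\ge1$. Then

$$2^{-j}\log h_j\le K_0:=\sum_{i\ge1}2^{-i}\log\big(3n_i^416^{n_i^3}\big)<\infty .$$

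If $(1-b)N/2<\exp K_0$, then $N$ is bounded and (3.8) follows from $t_ND_N\le B$.

Otherwise, let $J\ge0$ be the largest integer with $\exp(K_02^J)\le(1-b)N/2$. Then $\log N\le K2^J$ and $h_J\le-s_{\lfloor N/2\rfloor}$, so $E(h_J)\le B$. Since $\sum_j1/n_j<\infty$, Proposition 3.2 gives

$$t_ND_N\le E(1)\le B\prod_{j=1}^J\Big(q+\frac K{n_j}\Big)\le KBq^J=KB\,(2^J)^{-2\gamma}.$$

This proves (3.8). □

We turn to the lower bound. The iterates will lie on a sum of $J$ curves in orthogonal spaces, the $i$th moving on a time scale $\ell_i$ with amplitude $\alpha_i$. While curve $i+1$ shrinks, it pays for projection steps in new orthogonal directions. These steps separate the points $u^k$, which lets a nonexpansive mapping increase the amplitude of the faster curve $i$. About the fraction $q$ of the squared amplitude survives each transfer. The next two lemmas make this precise.

From now on, $K$ depends only on $\tau$. Given $\Lambda\ge1$, put, for $i\ge1$,

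$$\varepsilon_i=2^{-i-1},\qquad q_i=1-\frac{\tau(1+\varepsilon_i)}2,\qquad M_i=\Lambda^3\varepsilon_i^{-4}\exp(2^i),\qquad\ell_i=\frac{\varepsilon_iM_i}{\Lambda},$$

and $\psi_i(s)=(1+\varepsilon_i\exp(-s/M_i))^{-1}$. Then $q(1-\varepsilon_i)\le q_i\le q$, $1\le\ell_i\le M_i$, and

$$M_{i+1}=16\exp(2^i)M_i=16\Lambda^{-3}\varepsilon_i^4M_i^2,\qquad\psi_i'=\psi_i(1-\psi_i)/M_i.\tag{3.9}$$

Given $J\ge1$, start from $F_{J+1}=1$ and $\phi_{J+1}=0$, and define for $i=J,\dots,1$

$$\phi_i=q_i\psi_i'F_{i+1},\qquad F_i(s)=\int_{-\infty}^s\phi_i,\qquad\alpha_i=\Big(\frac{2q_i}{\tau}(1-\psi_i)F_{i+1}\Big)^{1/2},\qquad\pi_i=(1-\psi_i)\phi_{i+1}.$$

These definitions give

$$\phi_i=\frac{\tau\psi_i\alpha_i^2}{2M_i},\qquad\tau\alpha_i\alpha_i'=q_i\pi_i-\phi_i.\tag{3.10}$$

Sums over $i$ run from $1$ to $J$. Put $G=\sum_i\varepsilon_i\phi_i$.

**Lemma 3.3** *With $K$ independent of $\Lambda$ and $J$,*

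(i) $\alpha_i^2\le\frac2\tau q^{J+1-i}(1-\psi_i)$;

(ii) $|\phi_i'|\le2\phi_i/M_i$, $\ |\alpha_i'|\le\alpha_i/M_i$, $\ |\alpha_i''|\le K\alpha_i/M_i^2$, *and* $\phi_i+\pi_i\le K\alpha_i^2/M_i$;

(iii) $\sum_i\alpha_i^2/\ell_i^2\le KG/\Lambda$ *on* $[-M_J,\infty)$;

(iv) $\phi_1(0)\ge q^J/(K\Lambda^3)$.

*Proof* (i) Since $F_{i+1}$ is nondecreasing, $F_i\le q_i\psi_iF_{i+1}$. By induction $F_i\le q^{J+1-i}$, which gives (i). The same inequality gives

$$\phi_i\ge(1-\psi_i)F_i/M_i.\tag{3.11}$$

(ii) We show $\phi_i\le2F_i/M_i$ by downward induction, the case $i=J+1$ being trivial. We have

$$\frac{\phi_i'}{\phi_i}=\frac{1-2\psi_i}{M_i}+\frac{\phi_{i+1}}{F_{i+1}},$$

and the last term lies in $[0,1/M_i]$ by the induction hypothesis and (3.9). So $|\phi_i'|\le2\phi_i/M_i$, and integration from $-\infty$ completes the induction.

It follows that $2(\log\alpha_i)'=-\psi_i/M_i+\phi_{i+1}/F_{i+1}$ is bounded in absolute value by $1/M_i$, and its derivative by $K/M_i^2$. This gives the bounds on $\alpha_i'$ and $\alpha_i''$. The last bound follows from (3.10) and $\pi_i/\alpha_i^2=\tau\phi_{i+1}/(2q_iF_{i+1})$.

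(iii) Let $s\ge-M_J$. If $s\ge0$ or $i=J$, then $\psi_i(s)\ge1/2$, and (3.10) gives

$$\frac{\alpha_i^2}{\ell_i^2}\le\frac{K\Lambda^2}{\varepsilon_i^2M_i}\phi_i\le\frac K\Lambda\varepsilon_i\phi_i .$$

If $s<0$ and $i<J$, then $1-\psi_{i+1}(s)\ge\varepsilon_{i+1}/2$. By (3.11) and (3.9),

$$\frac{\alpha_i^2}{\ell_i^2}\le\frac{KF_{i+1}}{\ell_i^2}\le\frac{K\Lambda^2M_{i+1}}{\varepsilon_i^3M_i^2}\phi_{i+1}\le\frac K\Lambda\varepsilon_{i+1}\phi_{i+1}.$$

(iv) For $s\le0$, the bound $\phi_{i+1}\le2F_{i+1}/M_{i+1}$ gives $F_{i+1}(s)\ge(1+2s/M_{i+1})F_{i+1}(0)$. Also, $\int_{-\infty}^0s\psi_i'(s)\,ds=-M_i\log(1+1/\varepsilon_i)$. Hence

$$\frac{F_i(0)}{F_{i+1}(0)}\ge q_i\Big(\frac1{1+\varepsilon_i}-\frac{\log(1+2^{i+1})}{8\exp(2^i)}\Big)\ge q(1-\varepsilon_i)(1-2\varepsilon_i).$$

Multiplying these inequalities gives $F_1(0)\ge q^J/K$. Now apply (3.11) with $i=1$. □

**Lemma 3.4** *Let $t_k\in(0,1]$ with $\sum t_k=\infty$, and let $N\ge2$. There are vectors $w^k,g^k$ in a separable Hilbert space and numbers $d_k,\sigma_k>0$ and $\nu_k\ge0$ with $d_k^2=\|g^k\|^2+\nu_k^2+\sigma_k^2$, such that the following hold for all $j,k\ge0$, where $\zeta^k=(w^k-w^{k+1})/t_k$:*

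(i) $\langle g^k,w^k-w^j\rangle\ge d_k^2-d_kd_j/\tau$;

(ii) $\|(w^k-\zeta^k)-(w^j-\zeta^j)\|^2\le\|(w^k-g^k)-(w^j-g^j)\|^2+\nu_k^2+\nu_j^2$;

(iii) $\|\zeta^k\|\le d_k\le\|w^k\|\le K$, $\ \sigma_{k+1}\le(1+t_k)\sigma_k$, $\ w^k\to0$, *and* $g^k/d_k\rightharpoonup0$;

(iv) $\sigma_N\ge(\log N)^{-\gamma}/K$.

*Proof* Let $J$ be the least positive integer with $\exp(2^J)\ge N$. Then $M_J\ge N$ and $2^J\le3\log N$. We fix $\Lambda$ in step (III); until then, $K$ does not depend on it.

With $\xi$ from Lemma 2.2, define

$$\xi_i(s)=\xi(s/\ell_i),\qquad\delta_i=\frac{\ell_i(1-\psi_i)}{2M_i},\qquad\eta_i(s)=\exp\big(\delta_i(s)^2/2\big)\,\xi\big(s/\ell_i+\delta_i(s)\big),$$

$$w_i=\alpha_i\xi_i,\qquad g_i=\frac{\phi_i\eta_i-(1-\tau)\pi_i\xi_i}{\tau\alpha_i}.$$

Note that $0\le\delta_i\le\varepsilon_i/\Lambda$. Let $w=(w_i)$ and $g=(g_i)$, with values in $L^2(\mathbb R)^J$. Let $d=(\sum_i\phi_i)^{1/2}$ and $\sigma=(\phi_1/2)^{1/2}$.

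(I) *The projection inequality.* Fix $s,r$ and put $u=(r-s)/\ell_i$. We have $(\log\psi_i)'=2\delta_i/\ell_i$ and $(\log\psi_i)''\ge-1/\ell_i^2$. By Taylor's formula,

$$\langle\eta_i(s),\xi_i(r)\rangle=\exp\big(\delta_i(s)u-u^2/2\big)\le\big(\psi_i(r)/\psi_i(s)\big)^{1/2}.\tag{3.12}$$

In particular, $\langle\eta_i(s),\xi_i(s)\rangle=1$. Using (3.10), $\langle\xi_i(s),\xi_i(r)\rangle\ge0$ and $0\le\pi_i\le\phi_{i+1}$, we get

$$\tau\langle g_i(s),w_i(s)-w_i(r)\rangle\ge\phi_i(s)-\sqrt{\phi_i(s)\phi_i(r)}-(1-\tau)\phi_{i+1}(s).$$

Summing over $i$ and using the Cauchy–Schwarz inequality gives

$$\langle g(s),w(s)-w(r)\rangle\ge d(s)^2-d(s)d(r)/\tau.\tag{3.13}$$

(II) *The nonexpansiveness inequality.* By (3.10) and the identity $q_i-1+\tau=\tau(1-\varepsilon_i)/2$,

$$w_i'+g_i=\alpha_i\xi_i'+\frac{(1-\varepsilon_i)\pi_i}{2\alpha_i}\,\xi_i+\frac{\phi_i}{\tau\alpha_i}(\eta_i-\xi_i).$$

Evaluate this at $s$ and take the inner product with $2(w_i(s)-w_i(r))$. The first term contributes $-2\alpha_i(s)\alpha_i(r)\langle\xi_i'(s),\xi_i(r)\rangle$, which is antisymmetric in $(s,r)$. The second contributes at most $(1-\varepsilon_i)\phi_{i+1}(s)$. By (3.12) and Lemma 3.3(ii), the third contributes

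$$\frac{2\phi_i(s)\alpha_i(r)}{\tau\alpha_i(s)}\exp(-u^2/2)\big(1-\exp(\delta_i(s)u)\big)\le\frac2\tau\phi_i(s)\delta_i(s)\,|u|\exp\big(|u|-u^2/2\big)\le\frac K\Lambda\varepsilon_i\phi_i(s).$$

Since $\varepsilon_i=2\varepsilon_{i+1}$ and $\varepsilon_1=1/4$, we have $\sum_i(1-\varepsilon_i)\phi_{i+1}=d^2-\sigma^2-2G$. Sum over $i$, and add the same estimate with $s$ and $r$ exchanged. This gives

$$2\big\langle(w'+g)(s)-(w'+g)(r),\,w(s)-w(r)\big\rangle\le V(s)+V(r),\tag{3.14}$$

where $V=d^2-\sigma^2-(2-K/\Lambda)G$.

(III) *Sampling.* Define $s_k$ by (3.2), so that $s_k\ge-N\ge-M_J$ and $s_k\to\infty$. Let $w^k,g^k,d_k,\sigma_k,G_k$ be the values of $w,g,d,\sigma,G$ at $s_k$.

By Lemma 3.3(ii), $\|w_i'\|+\|g_i\|\le K\alpha_i/\ell_i$ and $\|w_i''\|\le K\alpha_i/\ell_i^2$. Also, $\alpha_i$ changes by a bounded factor on $[s_k,s_{k+1}]$. Since $-\zeta^k$ is the mean of $w'$ over that interval, its components satisfy

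$$\|\zeta_i^k\|\le K\alpha_i(s_k)/\ell_i,\qquad\|\zeta_i^k+w_i'(s_k)\|\le K\alpha_i(s_k)/\ell_i^2 .$$

Write $\Delta$ for the value at index $k$ minus the value at index $j$. Lemma 3.3(iii) yields

$$\|\zeta^k\|^2+\|g^k\|^2\le\frac K\Lambda G_k,\tag{3.15}$$

$$|\langle\Delta(\zeta+w'),\Delta w\rangle|\le K\sum_i\frac{(\alpha_i(s_k)+\alpha_i(s_j))^2}{\ell_i^2}\le\frac K\Lambda(G_k+G_j).\tag{3.16}$$

We have $G\le d^2-\sigma^2$. So for large $\Lambda$, (3.15) gives $\|\zeta^k\|\le d_k$ and allows us to define $\nu_k\ge0$ by $\nu_k^2=d_k^2-\sigma_k^2-\|g^k\|^2$. By (3.14)–(3.16),

$$\begin{aligned}\|\Delta w-\Delta\zeta\|^2-\|\Delta w-\Delta g\|^2&\le2\langle\Delta(w'+g),\Delta w\rangle-2\langle\Delta(\zeta+w'),\Delta w\rangle+\|\Delta\zeta\|^2\\&\le\nu_k^2+\nu_j^2-(2-K/\Lambda)(G_k+G_j).\end{aligned}$$

Now fix $\Lambda$ sufficiently large, depending only on $\tau$. This proves (ii), and (i) is (3.13).

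By (3.10), $d\le\|w\|$. By Lemma 3.3(i), $\|w^k\|\le K$ and $w^k\to0$. By Lemma 3.3(ii), $\sigma_{k+1}\le\exp(t_k/M_1)\sigma_k\le(1+t_k)\sigma_k$. By Lemma 3.3(ii) and (iii), the $i$th component of $g^k/d_k$ is a combination, with bounded coefficients, of $\eta_i(s_k)$ and $\xi_i(s_k)$. Both tend weakly to $0$, which completes (iii).

Finally, (iv) follows from Lemma 3.3(iv) and $q^J=(2^J)^{-2\gamma}\ge(3\log N)^{-2\gamma}$. □

We now realize these sequences as a run of the algorithm. The Mann parameters may range more widely than Step 0 requires.

**Theorem 3.2** *For every $\tau\in(0,1]$ there is $c=c(\tau)>0$ with the following property. Let $\mu_k\in[0,1)$ satisfy $\sum(1-\mu_k)=\infty$, and let $\beta_N\ge0$ satisfy $\sum_{N\ge2}\beta_N^2=1$. Take $Z=\mathbb R$, $C=\mathbb R_+$ and $e=1$. Then there are*

(i) *a compact convex subset $X$ of the closed unit ball of $\ell^2$,*

(ii) *a continuous $f:X\times X\to\mathbb R$ that vanishes on the diagonal and is convex and $1$-Lipschitz in its second variable,*

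(iii) *a nonexpansive $S:X\to X$ with $0\in\mathcal S_M\cap\operatorname{Fix}(S)$,*

*and a $\tau$-remote run of Algorithm 3.1 with these $\mu_k$ and with $\lambda_k=(\tau^{-1}-1)\|x^k-u^k\|\to0$, such that*

$$\min\Big\{R_M(x^N),\ R_S(x^N),\ \max_{y\in X}f(y,x^N)\Big\}\ge\frac{c\,\beta_N}{(\log N)^\gamma}\qquad\text{for all }N\ge2 .$$

*Proof* Put $t_k=1-\mu_k$. We divide the proof into four steps.

(I) *The iterates.* For each $N\ge2$, multiply the vectors and numbers of Lemma 3.4 by $\beta_N$. Take the orthogonal sum of the vectors over $N$, in a separable space $\mathcal G$, and the $\ell^2$-norm over $N$ of each of the numbers. Denote the results again by $w^k,g^k,\zeta^k,d_k,\nu_k,\sigma_k$.

The identity for $d_k^2$ and properties (i)–(iii) of the lemma persist. For (i), use the Cauchy–Schwarz inequality. The limit $w^k\to0$ follows by dominated convergence. The limit $g^k/d_k\rightharpoonup0$ holds because this sequence is bounded and each of its components is weakly null. Property (iv) becomes

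$$\sigma_N\ge\beta_N(\log N)^{-\gamma}/K\qquad(N\ge2).\tag{3.17}$$

After multiplying everything by a constant depending only on $\tau$, we may assume $\|w^k\|\le1/2$.

Define $m_0=\sigma_0$ and $m_{k+1}=\mu_km_k+t_k\sigma_k$. Then $m_k\le1/2$, and $m_k\to0$ because $\sigma_k\to0$ and $\sum t_k=\infty$. Also $m_k\ge\sigma_k/2$ by induction, since this bound implies $m_{k+1}\ge(1+t_k)\sigma_k/2\ge\sigma_{k+1}/2$.

Let $\mathcal H=\mathcal G\oplus\ell^2\oplus\ell^2\oplus\mathbb R$, which is isometric to $\ell^2$, and let $(e_k)$ be the standard basis of $\ell^2$. Put

$$x^k=(w^k,0,0,m_k),\quad p^k=(g^k,\nu_ke_k,\sigma_ke_k,0),\quad u^k=x^k-p^k,\quad v^k=(w^k-\zeta^k,0,0,\sigma_k).$$

Then $\|x^k\|\le1$, $\|p^k\|=d_k$ and $x^{k+1}=\mu_kx^k+t_kv^k$. All four sequences tend to $0$, and $p^k/d_k\rightharpoonup0$.

(II) *The mapping.* By Lemma 3.4(ii), the assignment $(w^k-g^k,-\nu_ke_k)\mapsto w^k-\zeta^k$ is well defined and nonexpansive. Extend it by Theorem 2.1 to a nonexpansive $U:\mathcal G\oplus\ell^2\to\mathcal G$, and define

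$$T_0(h_1,h_2,h_3,h_4)=\big(U(h_1,h_2),0,0,\|h_3\|\big).$$

Then $T_0$ is nonexpansive and $T_0u^k=v^k$. Letting $k\to\infty$ gives $T_00=0$. The last coordinate of $T_0x^k$ is zero, so

$$\|x^k-T_0x^k\|\ge m_k\ge\sigma_k/2.\tag{3.18}$$

(III) *The feasible set.* Let $H_k=\{x:\langle p^k,x-u^k\rangle\le0\}$, so that $P_{H_k}x^k=u^k$. By Lemma 3.4(i),

$$\langle p^k,x^j-u^k\rangle=d_k^2-\langle g^k,w^k-w^j\rangle\le d_kd_j/\tau .$$

Hence

$$\operatorname{dist}(x^j,H_k)\le d_j/\tau\qquad\text{for all }j,k.\tag{3.19}$$

Letting $j\to\infty$ shows that $0\in H_k$. Therefore $\operatorname{dist}(x,H_k)\le|\langle p^k/d_k,x\rangle|$, and so

$$\operatorname{dist}(\cdot,H_k)\to0\quad\text{uniformly on compact sets.}\tag{3.20}$$

Let $X$ be the closed convex hull of all the points $x^j$, $v^j$, $T_0x^j$ and $P_{H_k}x^j$, for $j,k\ge0$. For fixed $j$, these points have norm at most $\|x^j\|$, and they form a relatively compact set by (3.20). Since $x^j\to0$, the union of these sets is relatively compact. Thus $X$ is compact, contains $0$, and lies in the unit ball. In particular, $X^k=X$ in Step 1.

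Let $S$ be the restriction of $P_XT_0$ to $X$. It is nonexpansive, with $S0=0$, $Su^k=v^k$ and $Sx^k=T_0x^k$.

(IV) *The bifunction.* For $j\ne k$ we have $\|u^k-u^j\|^2\ge\sigma_k^2+\sigma_j^2$. So the functions $\chi_k(y)=\max\{1-2\|y-u^k\|/\sigma_k,\,0\}$ have disjoint supports. Define

$$f(y,x)=\sum_{k\ge0}\chi_k(y)\big(\operatorname{dist}(x,H_k)-\operatorname{dist}(y,H_k)\big).$$

For each $y$, at most one $\chi_k(y)$ is nonzero, and the series converges uniformly on $X\times X$ by (3.20). Hence $f$ has the properties in (ii). Since $0\in H_k$ for all $k$, we have $0\in\mathcal S_M$.

Every set $L_f(y)$ contains some $X\cap H_j$, and $P_{H_j}x^k\in X$. By (3.19), it follows that

$$R_M(x^k)\le d_k/\tau\qquad\text{and}\qquad f(y,x^k)\le d_k/\tau\quad(y\in X).$$

Choose $y^k=u^k$. Then $f(y^k,x^k)=d_k$, so Step 2 holds with $\lambda_k=(\tau^{-1}-1)d_k$. Moreover $L_f(y^k)=X\cap H_k$, so Step 3 returns $u^k$ and Step 4 returns $x^{k+1}$. The run is $\tau$-remote.

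Finally, both $R_M(x^N)$ and $f(y^N,x^N)$ are at least $d_N\ge\sigma_N$. Together with (3.17) and (3.18), this proves the theorem. □

The two theorems together give the exact order.

**Corollary 3.1** *Fix $\tau\in(0,1]$ and a sequence $\{\mu_k\}\subseteq[a,b]\subset(0,1)$. Let $R$ be either $R_M$ or $R_S$. Consider all problems in $\ell^2$ with compact convex $X$ that satisfy* (A1)–(A4), *and all $\tau$-remote runs for which some $x^*\in\mathcal S_M\cap\operatorname{Fix}(S)$ has $\|x^0-x^*\|\le1$.*

(i) *For every $N\ge2$, the supremum of $R(x^N)$ over these runs lies between $c(\tau)(\log N)^{-\gamma}$ and $K(a,b,\tau)(\log N)^{-\gamma}$.*

(ii) *Each such run satisfies $(\log N)^\gamma R(x^N)\to0$. However, for every positive sequence $\omega_N\to0$, some such run satisfies $\limsup_N(\log N)^\gamma R(x^N)/\omega_N=\infty$.*

*Proof* The upper estimates are Theorem 3.1. For the lower estimate in (i), take $\beta_N=1$ and all other weights zero in Theorem 3.2. For (ii), choose $2\le N_1<N_2<\cdots$ with $\omega_{N_n}\le2^{-n}$, and take $\beta_{N_n}=2^{-n/2}$ and all other weights zero. □

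**Remark 3.2** These results relate to earlier ones as follows.

(i) The examples in Corollary 3.1 satisfy every hypothesis of [4, Theorem 3.1]. For $\tau=1$ they have $\lambda_k=0$, so the order $(\log N)^{-1/2}$ occurs even when Step 2 is solved exactly.

(ii) Since $\gamma\to0$ as $\tau\to0$, the hypotheses of [4] alone give no bound $O((\log N)^{-\epsilon})$ with $\epsilon>0$, even with a constant depending on the run. Some condition such as (1.2) is therefore needed in Theorem 3.1.

(iii) The regularity-free bounds of [13], which concern the related method of [3], locate some stretch of indices on which the residuals are small. Theorem 3.1 bounds the residuals at every index. It assumes (1.2), but no error bound for the solution set.

## 4 Conclusions

For $\tau$-remote runs of the method of Wang, Zhang and Huang, with a Minty solution that is also a fixed point, the dimension-free worst-case order of the last-iterate residuals is $(\log N)^{-\gamma}$, where $\gamma=\frac12\log_2\frac2{2-\tau}$. The exponent depends on how accurately the remotest constraint is selected and not on the Mann parameters. The slowdown comes from the interaction of the two steps, since each has a polynomial rate alone. In practice one should return the iterate with the smallest computed value of $D_k$, whose residuals are $O(N^{-1/2})$ by (3.1) and Lemma 3.1(i). Our examples are infinite-dimensional and use a nonlinear mapping, and we have not determined the rate in a fixed finite dimension or for linear $S$.
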